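# A Short Proof of the Optimality of Conditional Posterior Proposals for Nested Variable Dimension Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Norets (2021) studies reversible jump samplers that move between adjacent nested submodels and keep the shared parameters fixed. He proves that proposing the added parameter from its conditional posterior maximizes the expected acceptance rates. He also proves that this proposal minimizes the asymptotic variance for functions that do not depend on the last parameter, when each iteration combines an exact Gibbs draw of that parameter with an equal mixture of the jump and a reversible update. This paper gives a shorter, self-contained proof of both theorems in their original generality. The first follows from one inequality. The second follows from the same inequality, one identity, and the expansion of a square, without an auxiliary Markov chain, the Peskun–Tierney theorem, or spectral theory. A three-state example shows that the restriction on the functions cannot be dropped.

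**Keywords:** variable dimension model, reversible jump, auxiliary prior, optimal MCMC, asymptotic variance, Dirichlet form.

## 1 Introduction

Bayesian mixtures and series expansions with an unknown number of terms are commonly estimated by the reversible jump Markov chain Monte Carlo (MCMC) method of Green (1995) or by the auxiliary priors of Carlin & Chib (1995). Both methods require a distribution for the parameters that appear when the dimension grows. Norets (2021) proves two theorems on this choice for nested models and for moves that add or delete only the last parameter. His Theorem 1 says that the conditional posterior of the added parameter maximizes the expected acceptance rates in both directions. His Theorem 2 says that it also minimizes the asymptotic variance, for a particular arrangement of MCMC blocks and for functions that do not involve the last parameter.

This paper derives both theorems from a single quantity, the stationary flow of accepted moves between two adjacent submodels. Once the added parameter is integrated out, this flow is the integral of a minimum of two functions. It is therefore at most the minimum of their integrals, and the conditional posterior attains the bound. That proves Theorem 1. The same flow is the only place where the proposal enters the Dirichlet form of the sampler on the relevant functions. Expanding a square then gives Theorem 2.

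The tools are standard and are credited in Section 3.1. The contribution is an arrangement of them that makes most steps of the original argument unnecessary. No comparison theorem for Markov chains is quoted, and nothing is assumed about irreducibility or finiteness of the variances.

Sections 2 and 3 describe the model and the sampler. Section 4 states the theorems, and Section 5 shows by example that the second fails for general functions. The Appendix contains the complete proofs.

## 2 Model description

Submodel $m\ge1$ has parameter $\theta_{1m}=(\theta_1,\dots,\theta_m)\in\Theta^m=\Theta_1\times\dots\times\Theta_m$, where each $\Theta_j$ is a Borel subset of a Euclidean space with a $\sigma$-finite measure $\lambda_j$. Given data $Y$, the posterior on $\mathcal X=\bigcup_m\{m\}\times\Theta^m$ has density

$$\pi(m,\theta_{1m})\propto p(Y|m,\theta_{1m})\,\Pi(\theta_{1m}|m)\,\Pi(m) \tag{1}$$

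with respect to $\lambda^m=\lambda_1\times\dots\times\lambda_m$ on each $\Theta^m$. The letter $\pi$ also denotes the posterior distribution. The support of $m$ may be infinite, and dependence on $Y$ is suppressed below.

For a pair of submodels $m$ and $m+1$, write $t=\theta_{1m}$ for the shared parameters and $z=\theta_{m+1}$ for the added one. Put

$$a_m(t)=\pi(m,t),\qquad b_m(t)=\int\pi(m+1,t,z)\,d\lambda_{m+1}(z).$$

The conditional posterior $\tilde\pi^\star_m(z|t)=p(z|Y,m+1,t)$ is the probability density in $z$ defined by

$$\pi(m+1,t,z)=b_m(t)\,\tilde\pi_m^\star(z|t). \tag{2}$$

Where $b_m(t)=0$, any density will do. The null set where $a_m$ or $b_m$ is infinite is ignored.

## 3 Reversible Jump Algorithm

Let $\tilde\pi=\{\tilde\pi_m(z|t),\ m\geq 1\}$ be any family of conditional probability densities with respect to $\lambda_{m+1}$. The jump kernel $M$ attempts a birth or a death, each with probability $1/2$. A birth from $(m,t)$ draws $z\sim\tilde\pi_m(\cdot|t)$ and moves to $(m+1,t,z)$ with probability $\min\{1,\alpha\}$, where

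$$\alpha=\frac{\pi(m+1,t,z)}{\pi(m,t)\,\tilde\pi_m(z|t)}=\frac{b_m(t)\,\tilde\pi^\star_m(z|t)}{a_m(t)\,\tilde\pi_m(z|t)}. \tag{3}$$

A death from $(m+1,t,z)$ moves to $(m,t)$ with probability $\min\{1,1/\alpha\}$. Deaths from $m=1$ are rejected, and any convention may be used for $0/0$. In the auxiliary prior form of the algorithm, $\tilde\pi_m$ is the auxiliary prior and the acceptance probabilities are the same.

Two more kernels complete the sampler. The Gibbs kernel $G$ redraws $\theta_m$ from its posterior given $(m,\theta_{1m-1})$. The kernel $R$ is any $\pi$-reversible kernel that does not depend on $\tilde\pi$; in Norets (2021) it updates $\theta_{1m-1}$. An iteration performs $G$ and then performs $R$ or $M$ with equal probabilities. With kernels acting on functions by $Kf(x)=\int K(x,dx')f(x')$, the sampler is

$$P(\tilde\pi)=G\,\frac{R+M}{2}. \tag{4}$$

This is the kernel in equation (11) of Norets (2021), where the block performed first is written on the right. Appendix A.3 shows that Theorem 2 holds for either order.

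### 3.1 Previous Literature

The only earlier proof of the two theorems that I know is the original one. It turns Theorem 1 into an $L^1$ approximation problem and solves that problem, case by case, by redistributing probability mass. For Theorem 2 it constructs a second Markov chain on $(m,\theta_{1m-1})$ and proves it reversible by means of a palindromic product and a marginalization lemma. It then checks off-diagonal domination separately for births and deaths, applies the theorem of Peskun (1973) and Tierney (1998), and transfers the conclusion back to the sampler.

Bounds on acceptance rates by concavity of the minimum are familiar for randomized acceptance ratios; see Andrieu & Vihola (2016, Section 2). Titsias & Papaspiliopoulos (2018, Proposition 1) give a related comparison of auxiliary and marginal samplers. Inequality (10) below is an elementary bound of this type. Jiao, Flouris & Yang (2026) describe the optimal jump rates and proposals for two models, one of which has no parameters.

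The square in (12) is the variational argument attributed to Bellman and applied to MCMC by Caracciolo, Pelissetto & Sokal (1990). It gives the shortest proofs of the Peskun–Tierney theorem known to me; see Sherlock (2018) and Andrieu & Vihola (2016, Section 4). The latter authors also observe that Dirichlet forms need only be compared on a suitable class of functions. Discounting of autocovariances is used by Tierney (1998), and the view of a Gibbs step as a projection is used by Liu, Wong & Kong (1994).

Inserting these known arguments into the original proof would still leave the second chain, its reversibility, the off-diagonal check, and the passage from that check to Dirichlet forms. The single identity (11) replaces all four steps.

## 4 Algorithm Optimality

The expected acceptance rate of a birth, conditional on $(m,t)$ with $a_m(t)>0$, is

$$\int\min\{1,\alpha\}\,\tilde\pi_m(z|t)\,d\lambda_{m+1}(z). \tag{5}$$

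The expected acceptance rate of a death, conditional on $(m+1,t)$ with $b_m(t)>0$, is

$$\int\min\{1,1/\alpha\}\,\tilde\pi^\star_m(z|t)\,d\lambda_{m+1}(z). \tag{6}$$

These are the rates (9) and (10) of Norets (2021), with the index of the second shifted by one.

**Theorem 1** (Norets). *Among all proposal densities $\tilde\pi_m(\cdot|t)$, the conditional posterior $\tilde\pi_m^\star(\cdot|t)$ maximizes both (5) and (6).*

The proof is in Appendix A.1. Up to factors that do not involve the proposal, the two rates are the same integral, so one bound serves for both.

Now let $X_1,X_2,\dots$ be a Markov chain with kernel $P$ and $X_1\sim\pi$. For $g\in L^2(\pi)$ with $\int g\,d\pi=0$, set

$$V_n=\operatorname{var}\Big(\sum_{k=1}^n g(X_k)\Big),\qquad v(g,P)=\lim_{n\to\infty}\frac{V_n}{n}. \tag{7}$$

For the kernels and functions in the next theorem this limit exists in $[0,\infty]$. The fact is standard, and Appendix A.3 includes a proof.

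**Theorem 2** (Norets). *Let $P(\tilde\pi)$ be the sampler (4). If $g\in L^2(\pi)$ has mean zero and depends only on $(m,\theta_{1m-1})$, then for every $\tilde\pi$,*

$$v(g,P(\tilde\pi^\star))\le v(g,P(\tilde\pi)).$$

The proof is in Appendix A.2. The restriction on $g$ matters because the change in such a function during a birth does not depend on the new parameter $z$. Hence $z$ can be integrated out of the Dirichlet form, and what remains is the integral already maximized in Theorem 1.

## 5 Simple Illustration

Norets (2021, Section 5) remarks that an ideal result would also cover functions of $\theta_m$. The following example illustrates Theorem 2 and shows that this extension is false for the sampler (4). It is not used in the proofs.

Let $m\in\{1,2\}$, let $\Theta_1$ be a single point, and let $\Theta_2=\{-1,1\}$, with counting measures. Call the three states $o$ (for $m=1$), $+$ and $-$, and give them posterior probabilities $1/2$, $1/4$ and $1/4$. Take $R=I$ and $\tilde\pi_1(\pm1)=(1\pm\epsilon)/2$ with $\epsilon\in[0,1]$, so that $\epsilon=0$ is the conditional posterior. The nonzero off-diagonal entries of $K=(I+M)/2$ are among

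$$K(o,+)=\tfrac18,\qquad K(o,-)=\tfrac{1-\epsilon}8,\qquad K(+,o)=\tfrac14,\qquad K(-,o)=\tfrac{1-\epsilon}4 .$$

Let $h=(-1,1,1)$ and $r=(0,1,-1)$ on $(o,+,-)$. These functions have mean zero and are orthogonal in $L^2(\pi)$, with squared norms $1$ and $1/2$. Since $G$ averages over $+$ and $-$, the kernel $P=GK$ satisfies

$$Ph=\rho h,\qquad Pr=-\tfrac{\epsilon}{8}h,\qquad \rho=\tfrac{2+\epsilon}{4}.$$

For $g=h+cr$, the autocovariance at lag $k\ge1$ is therefore $(\rho-c\epsilon/8)\rho^{k-1}$. Summation gives

$$v(g,P)=3+\frac{c^2}{2}+\frac{(4-c)\,\epsilon}{2-\epsilon}. \tag{8}$$

When $c=0$, Theorem 2 applies, and the variance rises from $3$ to $7$ as $\epsilon$ goes from $0$ to $1$. When $c>4$, the function depends on $\theta_m$, and every $\epsilon>0$ gives a strictly smaller variance than the conditional posterior.

## 6 Conclusion

For jumps that keep the shared parameters fixed, the conditional posterior maximizes the integrated flow between adjacent submodels. Both theorems of Norets (2021) follow from this fact. The acceptance rates are multiples of the flow, and the flow is the weight in the Dirichlet form of the sampler (4) on functions of $(m,\theta_{1m-1})$. For other functions the variance ordering can fail even with three states.

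## References

Andrieu, C. & M. Vihola (2016) Establishing some order amongst exact approximations of MCMCs. *The Annals of Applied Probability* 26(5), 2661–2696. arXiv:1404.6909.

Caracciolo, S., A. Pelissetto, & A.D. Sokal (1990) Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints. *Journal of Statistical Physics* 60, 1–53.

Carlin, B.P. & S. Chib (1995) Bayesian model choice via Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society, Series B* 57(3), 473–484.

Geyer, C.J. (1992) Practical Markov chain Monte Carlo. *Statistical Science* 7(4), 473–483.

Green, P.J. (1995) Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* 82(4), 711–732.

Jiao, X., T. Flouris, & Z. Yang (2026) Mixing efficiency of trans-model Markov chain Monte Carlo algorithms with applications in Bayesian phylogenetics. arXiv:2607.07188.

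Liu, J.S., W.H. Wong, & A. Kong (1994) Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81(1), 27–40.

Norets, A. (2021) Optimal auxiliary priors and reversible jump proposals for a class of variable dimension models. *Econometric Theory* 37(1), 49–81. Numbering here follows the version of December 2019.

Peskun, P.H. (1973) Optimum Monte-Carlo sampling using Markov chains. *Biometrika* 60(3), 607–612.

Sherlock, C. (2018) Reversible Markov chains: variational representations and ordering. arXiv:1809.01903.

Tierney, L. (1998) A note on Metropolis-Hastings kernels for general state spaces. *The Annals of Applied Probability* 8(1), 1–9.

Titsias, M.K. & O. Papaspiliopoulos (2018) Auxiliary gradient-based sampling algorithms. *Journal of the Royal Statistical Society, Series B* 80(4), 749–767.

## A Appendix. Proofs and Auxiliary Results

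### A.1 Proof of Theorem 1

By (3),

$$a_m\tilde\pi_m\min\{1,\alpha\}\;=\;\min\{a_m\tilde\pi_m,\;b_m\tilde\pi^\star_m\}\;=\;b_m\tilde\pi_m^\star\min\{1,1/\alpha\}. \tag{9}$$

So the rates (5) and (6) equal $w_m/a_m$ and $w_m/b_m$, where

$$w_m(t):=\int\min\{a_m\tilde\pi_m,\;b_m\tilde\pi^\star_m\}\,d\lambda_{m+1}\;\le\;\min\{a_m(t),b_m(t)\}. \tag{10}$$

The inequality holds because both densities integrate to one, and it is an equality when $\tilde\pi_m=\tilde\pi^\star_m$. $\square$

### A.2 Proof of Theorem 2

Write $P=P(\tilde\pi)$ and $P^\star=P(\tilde\pi^\star)$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$. Equation (9) is detailed balance for $M$. Thus all the kernels preserve $\pi$ and, by Jensen's inequality, have norm at most one on $L^2(\pi)$. Let $H\subset L^2(\pi)$ be the closed subspace of functions of $(m,\theta_{1m-1})$. The conditional expectation $G$ is the orthogonal projection onto $H$, so $P$ and $P^\star$ map $H$ into itself.

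**The identity.** For $f\in H$, the increment $\Delta f(m,t)=f(m+1,t,z)-f(m,t)$ does not depend on $z$. For all $f,h\in H$,

$$\langle f,h-Ph\rangle=\frac12\langle f,h-Rh\rangle+\frac14\sum_{m\ge1}\int\Delta f\,\Delta h\;w_m\,d\lambda^m. \tag{11}$$

Indeed, $Gf=f$, so by (4) the left side is the average of $\langle f,h-Rh\rangle$ and $\langle f,h-Mh\rangle$. The latter equals $E[f(X)(h(X)-h(X'))]$ with $X\sim\pi$ and $X'\sim M(X,\cdot)$, and this expectation converges absolutely by the Cauchy–Schwarz inequality. Rejected moves contribute zero. By (9), the accepted birth $(m,t)\to(m+1,t,z)$ and the reverse death each have density $\frac12\min\{a_m\tilde\pi_m,b_m\tilde\pi^\star_m\}$. Their contributions, $-f(m,t)\,\Delta h$ and $f(m+1,t,z)\,\Delta h$, add up to $\Delta f\,\Delta h$. Integrating over $z$ gives (11).

Since $R$ is reversible, the right side of (11) is symmetric in $f$ and $h$. For $h=f$ it is largest at $\tilde\pi=\tilde\pi^\star$, by (10). Hence, for $0<\beta<1$, the operators $A=I-\beta P$ and $A^\star=I-\beta P^\star$ are symmetric on $H$ and satisfy

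$$0\le\langle f,Af\rangle\le\langle f,A^\star f\rangle,\qquad f\in H,$$

where the first inequality uses $\|P\|\le1$.

**The square.** The series $u=\sum_{k\ge0}\beta^kP^kg$ and $u^\star=\sum_{k\ge0}\beta^k(P^\star)^kg$ converge in $H$, and $Au=g=A^\star u^\star$. Since $\langle u^\star,Au^\star\rangle\le\langle u^\star,A^\star u^\star\rangle=\langle g,u^\star\rangle$,

$$0\le\langle u-u^\star,A(u-u^\star)\rangle=\langle g,u\rangle-2\langle g,u^\star\rangle+\langle u^\star,Au^\star\rangle\le\langle g,u\rangle-\langle g,u^\star\rangle. \tag{12}$$

**The limit.** With $c_k=\langle g,P^kg\rangle$, we have $V_n=nc_0+2\sum_{k=1}^{n-1}(n-k)c_k$ and $|c_k|\le c_0$. Summing the absolutely convergent series gives

$$\sum_{n\ge1}(1-\beta)^2n\beta^{n-1}\,\frac{V_n}{n}=c_0+2\sum_{k\ge1}\beta^kc_k=2\langle g,u\rangle-\langle g,g\rangle. \tag{13}$$

The weights $(1-\beta)^2n\beta^{n-1}$ are positive and sum to one, and each tends to zero as $\beta\uparrow1$. So (13) tends to $\lim_n V_n/n=v(g,P)$, whether this is finite or infinite. In the same way, $2\langle g,u^\star\rangle-\langle g,g\rangle$ tends to $v(g,P^\star)$. By (12), $v(g,P^\star)\le v(g,P)$. $\square$

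### A.3 Standard Facts About the Asymptotic Variance

*Existence of the limit (7).* This uses the pairing of autocovariances from Geyer (1992). Let $g\in H$. By (11), $P$ is a symmetric contraction on $H$. Therefore $c_{2j}=\|P^jg\|^2$ is nonincreasing in $j$, and

$$c_{2j}+c_{2j+1}=\langle P^jg,(I+P)P^jg\rangle\ge0.$$

Put $s_n=c_0+2(c_1+\dots+c_n)$. Then $s_{2j-1}$ is nondecreasing and $s_{2j}=s_{2j-1}+2c_{2j}$, so both subsequences have limits in $(-\infty,\infty]$. Hence $V_n/n=(s_0+\dots+s_{n-1})/n$ converges to the average of these two limits.

*Order of the blocks.* Let $K=(R+M)/2$ and $g\in H$. Since $G$ is symmetric and $Gg=g$,

$$\langle g,(KG)^kg\rangle=\langle g,G(KG)^kg\rangle=\langle g,(GK)^kg\rangle.$$

Performing the Gibbs step last therefore leaves every autocovariance of $g$ unchanged, and Theorem 2 holds for that order as well.
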